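\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\sg}{\mathrm{sg}}
\newcommand{\cP}{\mathcal P}\newcommand{\cG}{\mathcal G}\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title{\bf Conditional Independence Tests That Are Distribution Free in Total
Variation, at the Optimal Rate}
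\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Li and Zhang (2022) test conditional independence through estimated
Rosenblatt transforms. Their main theorem says that one statistic of the
estimates has the null limit it would have if the transforms were observed. We
construct randomized ranks for which this holds for the whole sample, in total
variation. Let the conditioning vector have dimension $r$, and let the two
conditional distribution functions be H\"older smooth in it, of orders $s_1$ and
$s_2$ with $s_1+s_2>r/2$. (a) Under the null hypothesis, the ranks are within
total variation distance $n^{1/2-(s_1+s_2)/r}$ of a uniform sample, up to a
factor that may diverge arbitrarily slowly. Every statistic is therefore
distribution free to this accuracy. (b) The ranks estimate the Rosenblatt
transforms consistently, and every test based on them has the local power of its
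oracle version. (c) For any transformation with this power property, the
smoothness condition, the rate and the diverging factor are all necessary.
(d) The smoothness needed does not depend on the dimensions of the tested
vectors, and no density is assumed. (e) Exponentially small levels are controlled
with vanishing relative error, as large causal searches require.
\end{abstract}

\noindent{\it Key words: Conditional independence, distribution free, Rosenblatt
transformation, total variation.}

\section{Introduction}

Algorithms that learn a causal graph test many hypotheses of the form
\[
H_0:\ \bx\indep\by\mid\bz,
\]
where $\bx$, $\by$ and $\bz$ have dimensions $p$, $q$ and $r$. It is useful to
have a null distribution that can be tabulated once and trusted far into its
tail. For continuous $\bz$ some restriction on the data is unavoidable (Shah and
Peters, 2020), and smoothness in $\bz$ is the usual one.

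One line of work removes the effect of $\bz$ by the transformation of Rosenblatt
(1952); see Song (2009), Bergsma (2011) and Petersen and Hansen (2021). Cai, Li
and Zhang (2022) proposed an index $\rho$ of the transformed variables that
vanishes exactly under $H_0$. Their Theorems 2 and 6 show that its kernel plug-in
estimator has the same null limit as the \emph{oracle} estimator, which uses the
true transforms. They assume $m$ derivatives of the conditional distribution
functions and of the densities of the conditioning variables, with the densities
bounded away from zero. Their bandwidth conditions can be met only if
\begin{equation}\label{old}
m>\{r+\max(p,q)-1\}/2 .
\end{equation}
No rate of convergence is given. The result is also tied to the statistic: they
point out that a second plug-in estimator of the same index lacks the oracle
property. More recently, He et al.\ (2025) learned the transformation by
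normalizing flows and tested on a vanishing fraction of the data. The preprint
arXiv:2612.10837 builds e-values from estimated transforms, with an error that is
a product of two estimation errors.

Guarantees for arbitrary statistics are known for local permutation tests. With
bins of diameter $h$, Kim et al.\ (2022) bounded the excess Type I error by a
multiple of $n^{1/2}h^2$ under a Hellinger Lipschitz condition. Chen, Hore and
Barber (2026) allowed data-dependent bins and obtained a bound of order $nh^2$
under a total variation Lipschitz condition, with an improvement for statistics
that are sums over bins. These bounds use at most one derivative. If $\bz$ has a
bounded density and most observations share their bin with another, then $h$ is
at least of order $n^{-1/r}$, so $n^{1/2}h^2\to0$ requires $r\le3$. Higher
smoothness has been exploited for particular statistics. The expected conditional
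covariance can be estimated efficiently when the two smoothness orders satisfy
$s_1+s_2>r/2$ (Newey and Robins, 2018; McClean et al., 2024), and it cannot be
estimated at rate $n^{-1/2}$ below this threshold (Robins et al., 2009).

We show that, above the same threshold, the entire oracle sample can be
reproduced. Our transformation of the data has the following properties.
(a) Its null law is within a slowly diverging multiple of
\[
\delta_n^*=n^{1/2-(s_1+s_2)/r}
\]
of the oracle law in total variation.
(b) It also reproduces the oracle law under root-$n$ local alternatives.
(c) Among transformations with property (b), a null error of order $\delta_n\to0$
is attainable if and only if $\delta_n/\delta_n^*\to\infty$.
(d) Used in the index $\rho$, it gives the limit theorem of Cai, Li and Zhang with
(\ref{old}) replaced by $m>r/4$, with no condition on the law of $\bz$, and
uniformly over the null class. In their basic case $p=q=r=1$, $m=2$, the error in
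level is $O(n^{-7/2}\log n)$.
(e) Tail probabilities are controlled in relative terms. If $s_1+s_2>r$, the joint
density of the transformed sample even tends to one uniformly.

The main new step is a random relabelling of local ranks. It changes few of them,
yet it removes exactly all Taylor terms of their law up to a chosen degree.
Several other ingredients are borrowed. Multivariate ranks are defined by matching
to reference points in Hallin et al.\ (2021) and Deb and Sen (2023). That a local
permutation turns two errors into their product underlies the bounds of Kim et
al.\ (2022) and Chen et al.\ (2026). The relabelling is related to conditioning on
approximately sufficient statistics (Barber and Janson, 2022), and to the linear
programs used for perfect privacy (Rassouli et al., 2019). The lower bound uses
bumps with shared random signs, as in Robins et al.\ (2009).

Section 2 gives the construction and the main theorems. Section 3 treats low
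smoothness and discrete data, and Section 4 treats causal discovery. Limitations
are discussed in Section 5, and the proofs are in Section 6.

\section{Methodology}

We observe $n$ independent copies of
$(\bx,\by,\bz)\in\mathbb R^p\times\mathbb R^q\times[0,1]^r$ with law $P$. Put
$d=p+q+r$ and $\TV(P,P')=\sup_E|P(E)-P'(E)|$. The Rosenblatt transform
$\xi=T_P(\bx,\by,\bz)=(\bu,\bv,\bw)\in[0,1]^d$ has coordinates
\begin{gather*}
U_l=F(X_l\mid\bz,X_1,\dots,X_{l-1}),\qquad V_l=F(Y_l\mid\bz,Y_1,\dots,Y_{l-1}),\\
W_l=F(Z_l\mid Z_1,\dots,Z_{l-1}),
\end{gather*}
where each $F$ is the corresponding conditional distribution function. Call $P$
\emph{regular} if these have versions that are continuous in their first
argument. For regular $P$, each of $\bu$ and $\bv$ is uniform given $\bz$, and
$H_0$ holds if and only if $\xi$ is uniform on $[0,1]^d$ (Rosenblatt, 1952; Cai et
al., 2022, Theorem 5).

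Let $s>0$ and $L\ge1$. The class $\cH(s,L)$ consists of the functions on $[0,1]^r$
whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$,
those of the top order being H\"older with exponent $s-\lceil s\rceil+1$ and
constant $L$ for the maximum norm.

\medskip\noindent\textit{Condition} 1. There are versions of the conditional laws
such that $F_{\bx\mid\bz}(x\mid\cdot)\in\cH(s_1,L)$ for all
$x\in(-\infty,\infty]^p$, and $F_{\by\mid\bz}(y\mid\cdot)\in\cH(s_2,L)$ for all
$y\in(-\infty,\infty]^q$.

\medskip
Let $\cP$ be the class of laws satisfying Condition 1, and $\cP_0$ the subclass
where $H_0$ holds. No smoothness in $x$ or $y$ is assumed, and the law of $\bz$ is
arbitrary. For scalar variables with $Z$ supported on $[0,1]$, Conditions 3 and 4
of Cai et al.\ (2022) imply Condition 1 with $s_1=s_2=m$. Here their Lipschitz
constants are taken uniform in $x$ and $y$, as in their proof.

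\subsection{A rank transformation}

There is one tuning parameter, an integer $J\ge2$. With $\bar p=\max(p,q)$, set
\[
D=\{J^{\bar p}(J+1)^r\}^J,\qquad k=D^2,\qquad
h=1/\lceil\{n/(kJ)\}^{1/r}\rceil .
\]

\emph{Nested sorting} of $N$ points in $\mathbb R^\ell$ is the following
procedure. Rank the points by their first coordinate, breaking ties uniformly at
random, and give the point of rank $R$ the digit $\lceil JR/N\rceil$. Repeat with
the second coordinate inside each group that shares a digit, and so on. Each point
ends with a \emph{label} in $\{1,\dots,J\}^\ell$. The number of points with a
given label is nonrandom. If $J^\ell$ divides $N$, all labels occur equally often,
and we call the labelling \emph{balanced}.

Cut $[0,1]^r$ into cubes of side $h$. Group the indices $i$ with $\bz_i$ in a
given cube, in increasing order, into \emph{blocks} of size $k$. Fewer than $k$
indices per cube are left over. Consider one block, renumbered $1,\dots,k$. Write
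$\bz_j=z_0+ht_j$, where $z_0$ is the corner of the cube and $t_j\in[0,1]^r$. Let
$\Omega$ be the set of balanced labellings $\omega=(\omega_1,\dots,\omega_k)$ with
labels in $\{1,\dots,J\}^p$. Let $\pi$ be the uniform law on $\Omega$, and $\pi f$
the mean of $f$ under it. Define $\cV$ as the span of the constants and the
functions
\begin{equation}\label{gen}
\omega\mapsto\sum_{j_1,\dots,j_b\ \mathrm{distinct}}\ \prod_{i=1}^b
1(\omega_{j_i}=l_i)\,t_{j_i}^{\beta_i},
\end{equation}
where $1\le b\le J$, the $l_i$ are labels, and the $\beta_i$ are multi-indices
with $1\le|\beta_i|\le J$. There are fewer than $J^p(J+1)^r$ pairs $(l,\beta)$,
so $\dim\cV\le D$.

Among the stochastic matrices $Q$ on $\Omega$ that satisfy
\begin{equation}\label{erase}
\sum_{\omega}f(\omega)Q(\omega,\omega')=\pi f\qquad
\text{for all }f\in\cV,\ \omega'\in\Omega,
\end{equation}
choose one that minimizes
\[
\mathrm{cost}(Q)=\sum_{\omega,\omega'}\pi(\omega)Q(\omega,\omega')\,
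\mathrm{dist}(\omega,\omega'),\qquad
\mathrm{dist}(\omega,\omega')=k^{-1}\#\{j:\omega_j\ne\omega_j'\}.
\]
This is a linear program. We take its lexicographically first solution, which is
a semialgebraic and hence Borel function of the $t_j$. The next result says that
the exact constraints (\ref{erase}) can be met by changing a small fraction of the
labels, wherever the $t_j$ lie.

\begin{proposition}\label{prop}
Let $\cV$ be any space of functions on $\Omega$ that contains the constants and
has dimension at most $D$. Then some stochastic matrix $Q$ satisfies
(\ref{erase}) and
\[
\mathrm{cost}(Q)\le\eta_J:=D^{-1}+\{2D\log(20D^2)/k\}^{1/2}.
\]
\end{proposition}

Since $k=D^2$, we have $\eta_J\to0$ as $J\to\infty$. The transformation has four
steps, and all its random choices use independent randomization.
\begin{enumerate}
\item Draw independent uniform reference points $\ba_i\in[0,1]^p$,
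$\bb_i\in[0,1]^q$ and $\bc_i\in[0,1]^r$, $i\le n$. Apply nested sorting to
$(\bz_i)$ and to $(\bc_i)$. Match the two families by a uniformly chosen
label-preserving bijection, and let $\wt\bw_i$ be the point matched to $\bz_i$.
\item Coarsen each coordinate of $\bx_i$ by recording only which of the $2J^2+2$
right-closed intervals cut out by $\{j/J:|j|\le J^2\}$ contains it. In each block,
nested sorting of the coarsened vectors gives $A\in\Omega$. Draw $A'$ from
$Q(A,\cdot)$.
\item In each block, apply nested sorting to the $\ba_i$. Put
$\wh\bu_i=\ba_{\sigma(i)}$, where $\sigma$ is uniform among the permutations of
the block for which $\ba_{\sigma(i)}$ has label $A_i'$ for all $i$. Obtain
$\wh\bv_i$ from the $\by_i$ and $\bb_i$ in the same way, with $q$ in place of $p$.
\item In each block, draw a uniform permutation $\kappa$, and put
$\wh\bw_i=\wt\bw_{\kappa(i)}$ and $\wh\xi_i=(\wh\bu_i,\wh\bv_i,\wh\bw_i)$. For a
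leftover index put $\wh\xi_i=(\ba_i,\bb_i,\wt\bw_i)$. The \emph{output} is
$\wh\xi_1,\dots,\wh\xi_n$, listed in uniformly random order.
\end{enumerate}

\subsection{Distributional properties}

The null result holds at every sample size. Put
\[
K=(e^rJ^{8\bar p+1})^k,\qquad \eps=K^2h^{s_1+s_2},\qquad \Delta_N=N^{1/2}\eps .
\]

\begin{theorem}\label{null}
Let $J\ge\max(s_1,s_2,L)$, $P\in\cP_0$ and $1\le N\le n$. The first $N$ output
points have a density $\Lambda$ on $[0,1]^{dN}$, with
\begin{equation}\label{dens}
(1-\eps)_+^N\le\Lambda\le(1+\eps)^N,\qquad
\int\Lambda^t\le\exp(t^2\Delta_N^2/2)\quad(t\ge1).
\end{equation}
Their law is within total variation distance $\Delta_N$ of the uniform law. They
fall in a Borel set of Lebesgue measure at most $\alpha\in(0,1)$ with probability
at most
\begin{equation}\label{tail}
\alpha\exp\big[\Delta_N\{2\log(1/\alpha)\}^{1/2}+\Delta_N^2/2\big].
\end{equation}
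\end{theorem}

For the asymptotic results, let $\Gamma(J)=K^2(kJ)^{2J}$.

\medskip\noindent\textit{Condition} 2. $J=J_n\to\infty$, and
$\Gamma(J_n)\le\log n$ for all large $n$.

\medskip
This condition does not involve $s_1$, $s_2$ or $L$, and it allows $\Gamma(J_n)$
to diverge arbitrarily slowly. Since $h\le(kJ/n)^{1/r}$, it gives $Kh^c\to0$ for
every $c>0$ and, for all large $n$,
\begin{equation}\label{rate}
\Delta_n\le\Gamma(J_n)\,\delta_n^*\le\delta_n^*\log n .
\end{equation}
If $s_1+s_2>r$, then $n\eps\to0$, and (\ref{dens}) shows that $\Lambda\to1$
uniformly.

We turn to alternatives. A \emph{direction} is a bounded Borel function $\gamma$ on
$[0,1]^d$ such that $\int\gamma(u,v,w)\,du$ and $\int\gamma(u,v,w)\,dv$ vanish
identically. For regular $P_n\in\cP_0$ and large $n$, define
\[
dP_{n,\gamma}=(1+n^{-1/2}\gamma\circ T_{P_n})\,dP_n .
\]
This perturbation preserves the laws of $(\bx,\bz)$ and $(\by,\bz)$. Hence
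$P_{n,\gamma}\in\cP$, its Rosenblatt map is $T_{P_n}$, and the oracle points
$\xi_1,\dots,\xi_n$ are independent with density $1+n^{-1/2}\gamma$.

By a \emph{transformation} we mean any sequence of Markov kernels from the data to
$[0,1]^{dn}$. Call it \emph{faithful} if, under $P_{n,\gamma}$, the total
variation distance between the laws of its output and of the oracle sample tends
to zero. This is required for every direction $\gamma$, and for every sequence of
regular $P_n\in\cP_0$ that converges in total variation to a regular law. Any
sequence of tests applied to a faithful transformation has the local power of its
oracle version, up to $o(1)$.

\begin{theorem}\label{power}
Assume Condition 2.

(1) Let $P_n\in\cP$ converge in total variation to a regular $P$. Under $P_n$,
\[
n^{-1}\sum_{i=1}^nE\|\wh\xi_i-T_P(\bx_i,\by_i,\bz_i)\|_1\to0 .
\]

(2) If $s_1+s_2>r/2$, the transformation of Section 2.1 is faithful.
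\end{theorem}

We now specialize to the index of Cai et al.\ (2022, Section 3.1). Let $S_u$ be
the kernel $e^{-\|u-u'\|_1}$, centered in both arguments under the uniform law,
and define $S_v$ likewise. Put
\[
H(\xi,\xi')=S_u(u,u')S_v(v,v')e^{-\|w-w'\|_1},\qquad \rho=EH(\xi_1,\xi_2).
\]
They show that, for regular $P$, $\rho\ge0$ with equality exactly under $H_0$. Let
$\wh\rho=n^{-2}\sum_{i,j}H(\wh\xi_i,\wh\xi_j)$. Let $\rho_n^*$ be the same
statistic computed from $n$ independent uniform points, whose law can be
tabulated.

\begin{corollary}\label{cor}
Assume Condition 2 and $s_1+s_2>r/2$. For all large $n$,
\[
\sup_{P\in\cP_0}\sup_t|\Pr(\wh\rho\le t)-\Pr(\rho_n^*\le t)|
\le\Gamma(J_n)\,\delta_n^* .
\]
In particular, $n\wh\rho\to\sum_j\lambda_j\chi_j^2(1)$ in distribution, uniformly
over $\cP_0$. Here the $\chi_j^2(1)$ are independent, and the $\lambda_j$ are the
eigenvalues of $H$ on $L^2([0,1]^d)$. For each regular $P\in\cP$,
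$\wh\rho\to\rho$ in probability. The resulting test is consistent against every
regular alternative in $\cP$, and has the local power of the oracle test.
\end{corollary}

\subsection{Optimality}

The \emph{null error} of a transformation is the supremum, over $\cP_0$, of the
total variation distance between the law of its output and the uniform law on
$[0,1]^{dn}$. The attainable null errors can be described exactly.

\begin{theorem}\label{opt}
Fix $p,q,r\ge1$, $s_1,s_2>0$ and $L\ge1$, and let $0<\delta_n\to0$. A faithful
transformation with null error $O(\delta_n)$ exists if and only if
\[
\delta_n\big/n^{1/2-(s_1+s_2)/r}\to\infty .
\]
In particular, a faithful transformation with vanishing null error exists if and
only if $s_1+s_2>r/2$.
\end{theorem}

The lower bound uses only laws with uniform $\bz$. Knowing the law of $\bz$ would
therefore not improve the rate.

\section{Extensions}

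\subsection{Low smoothness}

When $s_1+s_2\le r/2$, the limit theorem survives on a subsample, although
root-$n$ power is lost. Compute $\wh\rho$ from the first $N$ output points, where
$N\to\infty$ and $N\le n^c$ for some $c<2(s_1+s_2)/r$. Then $\Delta_N\to0$ by
(\ref{rate}). By Theorem \ref{null}, $N\wh\rho$ has the null limit in Corollary
\ref{cor}. Theorem \ref{power}(1) passes to a uniformly chosen subsample, so the
test remains consistent. This holds for every $r$ and all $s_1,s_2>0$.

\subsection{Discrete data}

Theorem \ref{null} does not assume regularity, so it covers discrete and mixed
data as it stands. The power results apply to integer-valued $\bx$ and $\by$ after
an independent uniform variable on $(0,1)$ is added to each coordinate. This
addition does not affect whether $H_0$ holds. It preserves Condition 1, because
the new distribution functions are convex combinations of the old ones. The new
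law is regular whenever the distribution functions defining $\bw$ are continuous.

\section{Application to Causal Discovery}

Consider $M$ variables with values in $[0,1]$ whose law is Markov with respect to
a directed acyclic graph with at most $r$ parents per node. Test each pair given
each set of at most $r$ other variables, padding smaller sets with constants.
There are at most $M^{r+2}$ tests. For each, use any rejection region of Lebesgue
measure at most $\alpha/M^{r+2}$ for the output. Join a pair by an edge if all its
tests reject. Suppose that every true null hypothesis satisfies Condition 1 with
the same $s_1$, $s_2$ and $L$, all at most $J$.

Two nonadjacent nodes are conditionally independent given the parents of one of
them. A false edge therefore requires a false rejection, and (\ref{tail}) gives
\[
\Pr(\text{some false edge})\le
\alpha\exp\big[\Delta_n\{2\log(M^{r+2}/\alpha)\}^{1/2}+\Delta_n^2/2\big].
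\]
Under Condition 2, this bound tends to $\alpha$ if $\log M\le n^c$ for some
$0<c<2(s_1+s_2)/r-1$. An additive bound of $\Delta_n$ on the error of each test
would allow only polynomially many variables.

\section{Discussions}

Theorems \ref{null}--\ref{opt} determine when the oracle Rosenblatt sample can be
recovered in law, and how accurately. They have three limitations. First, they
concern new randomized estimates of the transforms. We do not claim that the
kernel estimates have these properties, and our fixed coarsening grid is not
invariant under monotone maps. Second, the block size $k$ and the constant $K$ are
very large. The construction shows what is attainable, but it is not meant for
ordinary sample sizes, and we report no simulations. Third, against fixed
alternatives we prove consistency only. A cheap substitute for the linear program
would be the main step towards a practical version.

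\section{Technical Proofs}

\subsection{Proof of Proposition \ref{prop}}

We begin with a transportation inequality of Marton's type, obtained by the
standard argument of Maurey (1979) and Bobkov and G\"otze (1999). Let $g$ be
1-Lipschitz for dist, and reveal $\omega_1,\omega_2,\dots$ in turn under $\pi$.
Given the first $j-1$ labels, consider two possible values $l\ne l'$ of
$\omega_j$. The two conditional laws can be coupled to differ in two places, by
exchanging $\omega_j=l$ with a uniformly chosen later entry equal to $l'$. So each
increment of the Doob martingale of $g$ lies conditionally in an interval of
length $2/k$. Hoeffding's lemma gives $\pi e^{t(g-\pi g)}\le e^{t^2/(2k)}$.

For nonempty $G\subset\Omega$, let $\pi_G$ be the uniform law on $G$. By Jensen's
inequality,
\[
t(\pi_Gg-\pi g)\le\log\{1/\pi(G)\}+t^2/(2k)\qquad(t>0).
\]
Optimize in $t$ and apply Kantorovich--Rubinstein duality. This yields a coupling
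of $\pi_G$ and $\pi$ with mean distance at most
\begin{equation}\label{marton}
[2k^{-1}\log\{1/\pi(G)\}]^{1/2}.
\end{equation}

Next we satisfy (\ref{erase}) approximately. By Auerbach's lemma, every
finite-dimensional normed space has a basis of unit vectors whose dual basis also
consists of unit vectors. Apply this to $\{f\in\cV:\pi f=0\}\subset L^1(\pi)$.
Extend the dual functionals by the Hahn--Banach theorem, and subtract the means of
the functions representing them. We obtain a basis $f_1,\dots,f_{D_0}$, with
$D_0<D$, and functions $f_l^*$ such that
\[
\pi|f_l|=1,\qquad\|f_l^*\|_\infty\le2,\qquad\pi f_l^*=0,\qquad
\pi(f_l^*f_{l'})=1(l=l').
\]

Partition $\Omega$ by the value of $(\lfloor2D^2f_l\rfloor)_{l\le D_0}$. An
integer variable with mean absolute value at most $\mu$ has entropy at most
$1+\log(1+2\mu)$, by comparison with the law proportional to $e^{-|j|/\mu}$.
Taking $\mu=2D^2+1$ shows that the partition has entropy at most $D\log(20D^2)$.
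On each atom $G$, let $Q_0$ be the transition matrix of the coupling in
(\ref{marton}). By Jensen's inequality,
\[
\mathrm{cost}(Q_0)\le\{2D\log(20D^2)/k\}^{1/2}.
\]
Also $\sum_{\omega\in G}Q_0(\omega,\omega')=\pi(G)$, so $Q_0$ satisfies the
identity in (\ref{erase}) for all functions that are constant on atoms. Each $f_l$
is within $1/(2D^2)$ of its atomwise average, which has mean zero. Hence
\[
\zeta_l(\omega')=\sum_\omega f_l(\omega)Q_0(\omega,\omega')
\quad\text{satisfies}\quad|\zeta_l|\le1/(2D^2),\quad\pi\zeta_l=0 .
\]

Finally we remove the remaining error. Define
\[
Q(\omega,\omega')=(1-D^{-1})Q_0(\omega,\omega')+\frac1{|\Omega|}
\Big\{D^{-1}-(1-D^{-1})\sum_lf_l^*(\omega)\zeta_l(\omega')\Big\}.
\]
The expression in braces is nonnegative. The second summand has all row and column
sums equal to $D^{-1}$, so $Q$ is doubly stochastic and
$\mathrm{cost}(Q)\le\mathrm{cost}(Q_0)+D^{-1}$. By biorthogonality,
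\[
\sum_\omega f_l(\omega)Q(\omega,\omega')
=(1-D^{-1})\zeta_l(\omega')-(1-D^{-1})\zeta_l(\omega')=0 .
\]
Thus (\ref{erase}) holds. \qed

\subsection{Proof of Theorem \ref{null}}

Let $\cG$ be the $\sigma$-field generated by $(\bz_i,\wt\bw_i)_{i\le n}$. Given
$\cG$, the variables of distinct blocks and leftover indices are independent.

\begin{lemma}\label{labels}
Let $P\in\cP$ and $J\ge\max(s_1,L)$. In each block, for all $\omega\in\Omega$,
\[
\big||\Omega|\Pr(A=\omega\mid\cG)-1\big|\le Kh^{\min(s_1,1)},\qquad
\big||\Omega|\Pr(A'=\omega\mid\cG)-1\big|\le Kh^{s_1}.
\]
\end{lemma}

\begin{proof}
The coarsened vector takes $(2J^2+2)^p\le J^{4p}$ values $c$. The conditional
probability $\theta_c(z)$ of each is a signed sum of at most $2^p$ members of
$\cH(s_1,L)$. Let $s$ be $s_1$ or $\min(s_1,1)$. Taylor's theorem and
$\sum_\beta1/\beta!=e^r$ give
\[
\theta_c(z_0+ht)=\sum_{|\beta|<s}\theta_{c,\beta}h^{|\beta|}t^\beta+h^sR_c(t),
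\]
where $\sum_\beta|\theta_{c,\beta}|$ and $|R_c(t)|$ are both at most $2^pe^rL$.
Let $\mathsf N(\omega\mid c_1,\dots,c_k)$ be the probability that nested sorting
of $c_1,\dots,c_k$ returns $\omega$. Then
\[
\Pr(A=\omega\mid\cG)=\sum_{c_1,\dots,c_k}\mathsf N(\omega\mid c_1,\dots,c_k)
\prod_{j=1}^k\theta_{c_j}(\bz_j)=f(\omega)+R(\omega),
\]
where $f$ collects the terms of total degree below $s$ that have no factor $R_c$:
\[
f(\omega)=\sum_{\sum_j|\beta_j|<s}\Big\{\sum_{c_1,\dots,c_k}
\mathsf N(\omega\mid c_1,\dots,c_k)\prod_j\theta_{c_j,\beta_j}h^{|\beta_j|}\Big\}
\prod_jt_j^{\beta_j}.
\]
Every other term carries a power of $h$ with exponent at least $s$. Thus
$|R|\le(J^{4p}2^{p+1}e^rL)^kh^s$. Since $|\Omega|\le J^{pk}$,
\begin{equation}\label{rem}
2|\Omega|\,\|R\|_\infty\le Kh^s,\qquad
\big|\pi f-|\Omega|^{-1}\big|=|\pi R|\le\|R\|_\infty .
\end{equation}

The kernel $\mathsf N$ is unchanged when the $\omega_j$ and the $c_j$ are permuted
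together. So the coefficient in braces depends only on the multiset of pairs
$(\omega_j,\beta_j)$. As $\omega$ is balanced, this multiset is determined by its
pairs with $\beta_j\ne0$. Grouping the terms by those pairs expresses $f$ as a
linear combination of a constant and the functions (\ref{gen}). Hence $f\in\cV$.

For $s=\min(s_1,1)$, the function $f$ is constant, and (\ref{rem}) gives the first
bound. For $s=s_1$, (\ref{erase}) gives
$\Pr(A'=\omega'\mid\cG)=\pi f+\sum_\omega R(\omega)Q(\omega,\omega')$. The columns
of $Q$ sum to one, so (\ref{rem}) gives the second bound.
\end{proof}

Fix a block and condition on $\cG$. Write
$\Pr(A'=\omega\mid\cG)=\{1+g_1(\omega)\}/|\Omega|$, so that $\pi g_1=0$ and
$|g_1|\le Kh^{s_1}$. For almost every $u\in[0,1]^{pk}$, nested sorting gives a
nonrandom labelling $\ell(u)$, and $\ell(u\circ\sigma)=\ell(u)\circ\sigma$. Given
the reference points $\ba$ of the block, Step 3 selects $\sigma$ with probability
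$[1+g_1\{\ell(\ba\circ\sigma)\}]/k!$. Therefore $(\wh\bu_j)_{j\le k}$ has density
$1+g_1\{\ell(u)\}$. Similarly, $(\wh\bv_j)_{j\le k}$ has density
$1+g_2\{\ell(v)\}$, where $g_2$ has mean zero and $|g_2|\le Kh^{s_2}$. Under $H_0$
the two vectors are independent.

The block's points are a rearrangement of
$\xi_j'=(\wh\bu_{\kappa^{-1}(j)},\wh\bv_{\kappa^{-1}(j)},\wt\bw_j)$, $j\le k$. The
$(u,v)$-components of the $\xi_j'$ have joint density
\begin{align}
&\frac1{k!}\sum_\kappa[1+g_1\{\ell(u)\circ\kappa\}][1+g_2\{\ell(v)\circ\kappa\}]
\nonumber\\
&\qquad=1+\frac1{k!}\sum_\kappa g_1\{\ell(u)\circ\kappa\}g_2\{\ell(v)\circ\kappa\}
\ \in\ [1-\eps,1+\eps].\label{block}
\end{align}
The linear terms vanish because a uniformly permuted balanced labelling is
uniform. For leftover indices put $\xi_i'=\wh\xi_i$; their $(u,v)$-components are
exactly uniform.

The output lists the $\xi_i'$ in an independent uniform order. Condition on this
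order as well as on $\cG$. Integrating out coordinates preserves the bounds in
(\ref{block}). So the $(u,v)$-components of the first $N$ points have density
$\prod_B(1+g_B)$, with at most $N$ factors. The factors depend on disjoint sets of
coordinates, with $|g_B|\le\eps$ and $\int g_B=0$. By Hoeffding's lemma,
\[
\int(1+g_B)^t\le\int e^{tg_B}\le e^{t^2\eps^2/2}.
\]
This conditional density therefore satisfies (\ref{dens}). The $w$-components are
determined by the conditioning. Unconditionally they are independent and uniform,
since the full output lists the $\bc_i$ in uniform order. Thus $\Lambda$ is the
conditional expectation of $\prod_B(1+g_B)$ given the first $N$ $w$-components,
and Jensen's inequality proves (\ref{dens}).

With $t=2$, the total variation distance is at most
$\min\{1,(e^{\Delta_N^2}-1)^{1/2}/2\}\le\Delta_N$. For a set $E$ of measure at
most $\alpha$, H\"older's inequality gives
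\[
\int_E\Lambda\le\alpha\exp\{t^{-1}\log(1/\alpha)+t\Delta_N^2/2\}.
\]
The choice $t=1+\{2\log(1/\alpha)\}^{1/2}/\Delta_N$ gives (\ref{tail}). \qed

\subsection{Proof of Theorem \ref{power}}

Convergence of random variables in this subsection is in probability.

\begin{lemma}\label{lusin}
Let $S_n$ and $S_n'$ be random vectors whose laws both converge to $\mu$ in total
variation, and suppose $S_n-S_n'\to0$. For any Borel map $g$ into a separable
metric space, the distance between $g(S_n)$ and $g(S_n')$ tends to zero.
\end{lemma}

\begin{proof}
By Lusin's theorem, $g$ is uniformly continuous on compact sets whose
$\mu$-measure is arbitrarily close to one.
\end{proof}

Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Given a
random partition of $\{1,\dots,n\}$, let $C$ be the class of $I$, and draw $I'$
uniformly from $C$. Given the data and the partition, $I'$ is also uniform on
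$\{1,\dots,n\}$. Call the partition \emph{fine} for $(S_i)$ if $|C|\to\infty$ and
$S_I-S_{I'}\to0$.

\begin{lemma}\label{sort}
Let $(S_i,X_i)$, $i\le n$, be independent with law $\mu_n$, where $X_i$ is real.
Suppose that $\mu_n\to\mu$ in total variation, and that the conditional
distribution function $F(x\mid s)$ under $\mu$ is continuous in $x$. Take a
partition that is fine for $(S_i)$ and depends only on $(S_i)$ and independent
randomization. In each class, rank the $X_i$, or their coarsened values, and
assign digits $R_i$ as in nested sorting, with $J\to\infty$. Then
\[
R_I/J-F(X_I\mid S_I)\to0 .
\]
Now split each class by digit. If the size of the new class of $I$ tends to
infinity, the new partition is fine for $(S_i,X_i)$.
\end{lemma}

\begin{proof}
Let $F_n$ be the conditional distribution function under $\mu_n$. Compare both
$\mu_n$ and $\mu$ with the law that has the $S$-marginal of $\mu_n$ and the
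conditional law of $\mu$. This gives
\begin{equation}\label{cond}
E\|F_n(\cdot\mid S_1)-F(\cdot\mid S_1)\|_\infty\le2\,\TV(\mu_n,\mu).
\end{equation}
The map $s\mapsto F(\cdot\mid s)$ is Borel into $C[-\infty,\infty]$. Lemma
\ref{lusin} and (\ref{cond}) thus show that
\[
\vartheta_n=|C|^{-1}\sum_{i\in C}\|F_n(\cdot\mid S_i)-F(\cdot\mid S_I)\|_\infty
\]
has mean $E\|F_n(\cdot\mid S_{I'})-F(\cdot\mid S_I)\|_\infty\to0$.

Let $X^-\le X^+$ be the endpoints of the coarsening interval of $X_I$. Without
coarsening, take both equal to $X_I$. The rank of $I$ lies between
$\#\{i\in C:X_i<X^-\}$ and $\#\{i\in C:X_i\le X^+\}$. Divide these counts by
$|C|$, and condition on $(S_i)$, the partition, $I$ and $X_I$. Their variances are
at most $1/|C|$. Their means are within $\vartheta_n+1/|C|$ of $F(X^-\mid S_I)$
and $F(X^+\mid S_I)$, respectively. The difference of these two values is a
function of $(S_I,X_I)$ that tends to zero pointwise as $J\to\infty$. It therefore
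tends to zero in probability under $\mu$, and hence under $\mu_n$. Finally,
$R_I/J$ is within $1/J$ of the rank divided by $|C|$. This proves the first claim.

Let $I''$ be uniform in the new class of $I$. Given the data and $C$, it is
uniform on $C$ and independent of $I'$. So $S_{I''}-S_{I'}$ has the law of
$S_I-S_{I'}$, which gives $S_I-S_{I''}\to0$. The first claim also holds at $I''$,
and $R_{I''}=R_I$. Thus $F(X_I\mid S_I)-F(X_{I''}\mid S_{I''})\to0$. Under $\mu$
we have $X=F^{-1}\{F(X\mid S)\mid S\}$ almost surely. Apply Lemma \ref{lusin} to
the vectors $(S,F(X\mid S))$ at $I$ and $I''$, with the conditional quantile
function as $g$. It follows that $X_I-X_{I''}\to0$.
\end{proof}

\noindent\textit{Part (1).} Write $\xi_i=T_P(\bx_i,\by_i,\bz_i)$. For large $n$,
at most $kh^{-r}\le2^rn/J=o(n)$ indices are left over. Treat them as singleton
classes, fixed by $\sigma$ and $\kappa$. The partition into blocks is then fine
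for $(\bz_i)$.

Apply Lemma \ref{sort} successively with $S_i=(\bz_i,X_{i1},\dots,X_{i,l-1})$, for
$l=1,\dots,p$. The relevant class sizes are at least $k/J^p\to\infty$. We obtain
$A_I/J-\bu_I\to0$. The same argument shows that the label of $\ba_I$, divided by
$J$, differs from $\ba_I$ by $o_p(1)$. Since $\sigma(I)$ is again uniform and
independent of the data and the randomization, $\wh\bu_I-A_I'/J\to0$. By Lemma
\ref{labels} and Proposition \ref{prop},
\[
\Pr(I\text{ is in a block},\ A_I'\ne A_I)\le(1+Kh^{\min(s_1,1)})\eta_J\to0 .
\]
Hence $\wh\bu_I-\bu_I\to0$, and likewise $\wh\bv_I-\bv_I\to0$.

Next apply Lemma \ref{sort} to the coordinates of $(\bz_i)$ and of $(\bc_i)$,
starting from a single class and constant $S_i$. As $n/J^r\to\infty$, this gives
$\wt\bw_I-\bw_I\to0$, and the same holds at $\kappa(I)$. Since
$\|\bz_{\kappa(I)}-\bz_I\|_\infty\le h$, Lemma \ref{lusin} gives
$\bw_{\kappa(I)}-\bw_I\to0$. So $\wh\xi_I-\xi_I\to0$, and boundedness proves (1).

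\medskip\noindent\textit{Part (2).} We work under the null laws $P_n$, and now
write $\xi_i=T_{P_n}(\bx_i,\by_i,\bz_i)$. By part (1) and (\ref{cond}),
$E\|\wh\xi_I-\xi_I\|_1\to0$. By (\ref{rate}), $\Delta_n\to0$. We claim that
\begin{equation}\label{score}
\Sigma_n(\gamma)=n^{-1/2}\sum_i\{\gamma(\wh\xi_i)-\gamma(\xi_i)\}\to0
\end{equation}
for every direction $\gamma$. Theorem \ref{null} and Chebyshev's inequality give
\[
\Pr\{|\Sigma_n(\gamma)|>2t\}\le2\|\gamma\|_2^2/t^2+\Delta_n .
\]
By linearity and approximation in $L^2$, it therefore suffices to treat
$\gamma=f(u)g(v)\chi(w)$, where $f$, $g$ and $\chi$ are Lipschitz and bounded by
one, and $\int f=\int g=0$.

For a block or singleton $B$, let
$D_B=\sum_{i\in B}\{\gamma(\wh\xi_i)-\gamma(\xi_i)\}$. These sums are independent
given $\cG$, and (\ref{block}) gives $|E(D_B\mid\cG)|\le|B|\eps$. Write
$D_B=\sum_{i\in B}\{G_ig(\wh\bv_i)+G_i'f(\bu_i)\}$, where
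\[
G_i=f(\wh\bu_i)\chi(\wh\bw_i)-f(\bu_i)\chi(\bw_i),\qquad
G_i'=\chi(\bw_i)\{g(\wh\bv_i)-g(\bv_i)\}.
\]
Given $\cG$, the vector $(G_i)_{i\in B}$ is independent of $(\wh\bv_i)_{i\in B}$,
whose density is at most $1+Kh^{s_2}\le2$ for large $n$. Similarly,
$(G_i')_{i\in B}$ is independent of the uniform vector $(\bu_i)_{i\in B}$. Cross
terms vanish under the uniform law, so $ED_B^2\le4\sum_{i\in B}E(G_i^2+G_i'^2)$.
Therefore
\[
E\Sigma_n(\gamma)^2\le\Delta_n^2+4E(G_I^2+G_I'^2)\to0,
\]
which proves (\ref{score}).

Let $\cL(\xi)=\prod_i\{1+n^{-1/2}\gamma(\xi_i)\}$, the likelihood ratio of
$P_{n,\gamma}^n$ to $P_n^n$. For uniform points,
\begin{equation}\label{lan}
\log\cL(\xi)=n^{-1/2}\sum_i\gamma(\xi_i)-\|\gamma\|_2^2/2+o_p(1),\qquad
E\cL(\xi)^2\le c_\gamma:=e^{\|\gamma\|_2^2}.
\end{equation}
By Theorem \ref{null}, the expansion also holds for $\wh\xi$. With (\ref{score}),
this gives $\cL(\xi)-\cL(\wh\xi)\to0$. Let $G\subset[0,1]^{dn}$ be Borel, and let
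$1_G$ indicate that the output lies in $G$. Under $P_{n,\gamma}$ this event has
probability $E\{\cL(\xi)1_G\}$. Truncate $\cL$ at $t>0$ and use Theorem \ref{null}
again:
\[
\Big|E\{\cL(\xi)1_G\}-\int_G\cL\Big|\le\frac{2c_\gamma}t
+E\big|\min\{\cL(\xi),t\}-\min\{\cL(\wh\xi),t\}\big|+t\Delta_n .
\]
The right side does not depend on $G$, and $\int_G\cL$ is the oracle probability
of $G$. Let $n\to\infty$ and then $t\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor}}

The inequality follows from Theorem \ref{null} and (\ref{rate}). The kernel $H$ is
continuous, positive semidefinite, and degenerate under the uniform law. Hence
$n\rho_n^*\to\sum_j\lambda_j\chi_j^2(1)$ in distribution, by the limit theorem for
degenerate V-statistics (Serfling, 1980, Theorem 6.4.1.B). Since $H$ is bounded
and Lipschitz, Theorem \ref{power}(1) and the law of large numbers give
$\wh\rho\to\rho$. The local power statement follows from Theorem \ref{power}(2).
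\qed

\subsection{Proof of Theorem \ref{opt}}

Suppose $\delta_n/\delta_n^*\to\infty$. Then $\delta_n^*\to0$, so $s_1+s_2>r/2$.
For large $n$, let $J_n$ be the largest $J$ with
$\Gamma(J)\le\min(\log n,\delta_n/\delta_n^*)$. Theorems \ref{null} and
\ref{power}, together with (\ref{rate}), give the required transformation.

Conversely, take any faithful transformation, with null error $\delta_n'$. We will
find $c>0$ such that, for every fixed $M\ge1$,
\begin{equation}\label{lower}
\delta_n'\ge\{c-o(1)\}\min\{1,M^{(s_1+s_2)/r}\delta_n^*\}.
\end{equation}
If $\delta_n'=O(\delta_n)$ and $\delta_n\to0$, this forces
$\delta_n/\delta_n^*\to\infty$, because $M$ is arbitrary. By symmetry, assume
$s_1\le s_2$.

\medskip\noindent\textit{Two families of null laws.} Fix a nonzero smooth $\psi$
supported in $(0,1)^r$, with all derivatives of orders
$0,\dots,\lceil s_2\rceil$ bounded by $1/(2r)$. In this proof put
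\[
h=1/\lceil(n/M)^{1/r}\rceil,\qquad\theta_1=h^{s_1},\qquad
\theta_2=\min(h^{s_2},n^{-1/2}/\theta_1)\le\theta_1,
\]
and $\tau_n=n^{1/2}\theta_1\theta_2\le1$. Then $\tau_n$ is asymptotic to the
minimum in (\ref{lower}).

Let $z_b$ be the corners of the cubes of side $h$. For signs $\nu=(\nu_b)$, put
$\psi_\nu(z)=\sum_b\nu_b\psi\{(z-z_b)/h\}$. A derivative of $\psi_\nu$ of order
$j<s_2$ is bounded by $h^{-j}$. Its increment between $z$ and $z'$ is at most
$h^{-j}\min(1,\|z-z'\|_\infty/h)$. Hence $h^s\psi_\nu\in\cH(s,1)$ for
$0<s\le s_2$. Let $\sg(t)$ be the sign of $t-1/2$. For $a\in\{0,1\}$, let
$P_{\nu,a}$ have density
\[
\{1+\theta_1\psi_\nu(z)\sg(x_1)\}\{1+a\theta_2\psi_\nu(z)\sg(y_1)\}
\quad\text{on }[0,1]^d .
\]
All these laws are regular and belong to $\cP_0$. Let $\bar E_a$ denote
expectation under the mixture of $P_{\nu,a}^n$ over uniform $\nu$. Write
$\bar X_i=\sg(X_{i1})$ and $\bar Y_i=\sg(Y_{i1})$.

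\medskip\noindent\textit{The likelihood ratio of the mixtures.} Let $N_b$ be the
number of observations in cube $b$, and for these put
$\psi_i=\psi\{(\bz_i-z_b)/h\}$. Given $(\bx_i,\bz_i)_{i\le n}$, the signs $\nu_b$
are independent, with means
\[
\mu_b=\tanh\Big\{\sum_{i\text{ in }b}
\operatorname{artanh}(\theta_1\psi_i\bar X_i)\Big\},\qquad|\mu_b|\le N_b\theta_1 .
\]
The likelihood ratio $\bar\cL$ of mixture 1 to mixture 0 is the average of
$\prod_i\{1+\theta_2\psi_\nu(\bz_i)\bar Y_i\}$ over this conditional law of $\nu$.
Under mixture 0, the $\bar Y_i$ are independent fair signs, independent of the
$(\bx_i,\bz_i)$. Taking two independent draws $\nu,\nu'$ from the conditional law,
we get
\begin{align*}
\bar E_0\{\bar\cL^2\mid(\bx_i,\bz_i)_{i\le n}\}
&=\prod_bE_{\nu,\nu'}\prod_{i\text{ in }b}(1+\theta_2^2\psi_i^2\nu_b\nu_b')\\
&\le\prod_b\{\cosh(N_b\theta_2^2)+\mu_b^2\sinh(N_b\theta_2^2)\}
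\le\prod_b(1+2\theta_1^2\theta_2^2e^{4N_b}).
\end{align*}
The last step uses $\theta_2\le\theta_1\le1$, $\cosh t\le1+t^2e^t$ and
$\sinh t\le te^t$.

Multinomial counts are negatively associated, so the mean of a product of
nonnegative increasing functions of the separate counts is at most the product of
the means (Joag-Dev and Proschan, 1983). Moreover $Ee^{4N_b}\le e^{54M}$, and
there are at most $2^rn$ cubes. As $\tau_n\le1$,
\begin{equation}\label{chi}
\bar E_0(\bar\cL-1)^2\le\exp(2^{r+1}e^{54M}\tau_n^2)-1\le C_M\tau_n^2 .
\end{equation}

\medskip\noindent\textit{What faithfulness forces.} Take the direction
$\gamma=\sg(u_1)\sg(v_1)$. Let $\varphi_n$ be the conditional probability, given
the data, that the sum of $\gamma$ over the output points is positive. Put
$\varphi_n^*=1(\sum_i\bar X_i\bar Y_i>0)$. We claim that
\begin{equation}\label{np}
\max_\nu E_{\nu,0}|\varphi_n-\varphi_n^*|\to0 .
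\end{equation}
Let $P_n=P_{\nu,0}$ for a maximizing $\nu$. These laws converge in total variation
to the uniform law. For their oracle points $\xi_i$, put
$S=n^{-1/2}\sum_i\gamma(\xi_i)$ and $\varphi_n^\circ=1(S>0)$. Faithfulness in the
directions $0$ and $\gamma$ gives, under $P_n$,
\[
E(\varphi_n^\circ-\varphi_n)\to0,\qquad
E\{\cL(\xi)(\varphi_n^\circ-\varphi_n)\}\to0 .
\]
By (\ref{lan}) and boundedness in $L^2$, $E|\cL(\xi)-e^{S-1/2}|\to0$. Hence
\[
E\{|e^S-1|\,|\varphi_n^\circ-\varphi_n|\}
=E\{(e^S-1)(\varphi_n^\circ-\varphi_n)\}\to0 .
\]
Since $S$ is asymptotically standard normal, $E|\varphi_n^\circ-\varphi_n|\to0$.
Under $P_n$ we have $V_{i1}=Y_{i1}$ and $|U_{i1}-X_{i1}|\le\theta_1$. So
\[
E\Big(S-n^{-1/2}\sum_i\bar X_i\bar Y_i\Big)^2
\le4\Pr(|U_{11}-1/2|\le\theta_1)\to0 .
\]
Thus $E|\varphi_n^\circ-\varphi_n^*|\to0$, which proves (\ref{np}).

\medskip\noindent\textit{Conclusion.} Under $P_{\nu,a}$, the products
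$\bar X_i\bar Y_i$ are independent signs with mean
$a\theta_1\theta_2\int\psi^2\le n^{-1/2}/4$, whatever $\nu$ is. The probability
that $n$ independent signs of mean $t$ have a positive sum has derivative
\[
(n/2)\Pr[\mathrm{Bin}\{n-1,(1+t)/2\}=\lfloor n/2\rfloor]
\]
in $t$. By Stirling's formula, this is at least $c_1n^{1/2}$ for
$0\le t\le n^{-1/2}/4$, with an absolute constant $c_1>0$. Both mixtures consist
of null laws, so
\begin{align*}
2\delta_n'\ge\bar E_1\varphi_n-\bar E_0\varphi_n
&=\bar E_1\varphi_n^*-\bar E_0\varphi_n^*
+\bar E_0\{(\varphi_n-\varphi_n^*)(\bar\cL-1)\}\\
&\ge c_1\tau_n\int\psi^2-o(\tau_n).
\end{align*}
The last step uses the Cauchy--Schwarz inequality, (\ref{chi}) and (\ref{np}).
This is (\ref{lower}) with $c=c_1\int\psi^2/2$, which does not depend on $M$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional
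independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50,
2514--2544.

Bergsma, W. (2011). Nonparametric testing of conditional independence by means of
the partial copula. arXiv:1101.4607.

Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation
cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163,
1--28.

Cai, Z., Li, R. and Zhang, Y. (2022). A distribution free conditional independence
test with applications to causal discovery. \emph{J. Mach. Learn. Res.} 23.
Numbering follows arXiv:2105.07555.

Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for
conditional independence: an adaptive binning perspective. arXiv:2607.20751.

\emph{Copula e-values for conditional independence, with error control on the
causal skeleton} (2026). arXiv:2612.10837.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free
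nonparametric testing using measure transportation. \emph{J. Amer. Statist.
Assoc.} 118, 192--207.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021).
Distribution and quantile functions, ranks and signs in dimension $d$: a measure
transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

He, C., Gao, Y., Zhu, L. and Huang, J. (2025). From conditional to unconditional
independence: testing conditional independence via transport maps.
arXiv:2504.09567.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables
with applications. \emph{Ann. Statist.} 11, 286--295.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation
tests for conditional independence. \emph{Ann. Statist.} 50, 3388--3414.

Maurey, B. (1979). Construction de suites sym\'etriques. \emph{C. R. Acad. Sci.
Paris} 288, 679--681.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double
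cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for
semiparametric estimation. arXiv:1801.09138.

Petersen, L. and Hansen, N. R. (2021). Testing conditional independence via
quantile regression based partial copulas. \emph{J. Mach. Learn. Res.} 22.

Rassouli, B., Rosas, F. E. and G\"und\"uz, D. (2019). Data disclosure under
perfect sample privacy. arXiv:1904.01711.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math.
Statist.} 23, 470--472.

Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}.
Wiley.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence
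testing and the generalised covariance measure. \emph{Ann. Statist.} 48,
1514--1538.

Song, K. (2009). Testing conditional independence via Rosenblatt transforms.
\emph{Ann. Statist.} 37, 4011--4045.

\endgroup
\end{document}
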